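# On the Seed Length of One-Pass Embeddings from Edit to Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty, Goldenberg and Koucký gave a randomized map from $n$-bit strings to $3n$-bit strings that turns edit distance $k$ into Hamming distance between $k/2$ and $O(k^2)$ with probability $2/3$. It reads its input once, writes its output in order, and in its non-uniform version uses $O(\log n)$ random bits.

We ask whether these bits pay for the length of the strings or for the number of edits. We show that if the upper bound is required only for $k\le K$, then $O(\log K+\log\log n)$ random bits suffice. Our embedding is non-uniform, has output length $3n$, runs in one pass with $O(\log^2 n)$ bits of memory, and satisfies the lower bound $k/2$ for every seed.

Conversely, every such embedding that reads its input once, writes its output in order and uses at most $n^{1/16}$ bits of memory needs $\Omega(\log K)$ random bits. So for $\log n\le K\le n$ the optimal seed length in this model is $\Theta(\log K)$.

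## 1 Introduction

For strings $x,y$, let $\Delta_e(x,y)$ be the least number of insertions, deletions and substitutions that turn $x$ into $y$, and let $\Delta_H(x,y)$ be their Hamming distance. Chakraborty, Goldenberg and Koucký [CGK15] reduced the first distance to the second by a random walk on the input. Two parties who share a seed apply the walk to their strings separately, and the two walks fall back into step after each edit.

In this paper we study how long that seed must be. The walk as first defined uses $\Theta(n)$ random bits. In [CGK15] this is reduced to $O(\log^2 n)$ uniformly and to $O(\log n)$ non-uniformly, and the latter is called optimal, without a proof. The bound comes from a union bound over all inputs, so it does not improve when the strings are only a few edits apart. Yet this is the case in which a quadratic guarantee is most useful.

We use the following model, which includes the algorithms of [CGK15]. A function $f:\{0,1\}^n\times[s]\to\{0,1\}^m$ is a *one-pass map with space $S$* if, for each seed $r\in[s]$, it is computed by a machine with at most $2^S$ states that reads $x_1,\dots,x_n$ in order. On reading $x_i$, the machine changes state and appends a possibly empty string to its output. Both actions may depend arbitrarily on $r$, $i$, $x_i$ and the current state. The *seed length* is $\ell$ if $s=2^\ell$.

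We call $f$ a *$K$-embedding with constant $C$* if, for a uniformly random seed $r$:

1. $\Pr[\Delta_H(f(x,r),f(y,r))\ge \Delta_e(x,y)/2]\ge 2/3$ for all $x,y$;
2. $\Pr[\Delta_H(f(x,r),f(y,r))\le C\cdot\Delta_e(x,y)^2]\ge 2/3$ whenever $\Delta_e(x,y)\le K$.

Thus [CGK15] gives an $n$-embedding with $m=3n$ and $S,\ell=O(\log n)$.

### 1.1 Our Main Results

Our first result shortens the seed whenever $K=n^{o(1)}$.

**Theorem 1.1.** *There is a constant $C_0$ such that for all sufficiently large $n$ and all $1\le K\le n$, there is a function $f:\{0,1\}^n\times\{0,1\}^\ell\to\{0,1\}^{3n}$ with $\ell=O(\log K+\log\log n)$ satisfying*

$$\tfrac12\,\Delta_e(x,y)\le\Delta_H(f(x,r),f(y,r))\le C_0\cdot\Delta_e(x,y)^2$$

*in the following sense. The left inequality holds for all $x,y,r$. The right one holds with probability at least $2/3$ whenever $\Delta_e(x,y)\le K$. Given a read-only table of polynomial size that depends only on $n$ and $K$, the function is computed in one pass with space $O(\log^2 n)$ and $O(n)$ word operations.*

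Our second result says that an adversary can defeat the seeds one after another, spending two edits on each. It assumes only that distinct strings usually have distinct images.

**Theorem 1.2.** *Let $f:\{0,1\}^n\times[s]\to\{0,1\}^m$ be a one-pass map with space $S$, and let $\sigma=S+\lceil\log(m+n+1)\rceil$. Suppose that for all $x\ne y$, at least $2s/3$ seeds satisfy $f(x,r)\neq f(y,r)$. Then for every $1\le j\le\lceil s/3\rceil$ there are $x,y$ with $\Delta_e(x,y)\le 2j$ such that at least $j$ seeds satisfy*

$$\Delta_H(f(x,r),f(y,r))>\frac{n^{1/3}}{50(s\sigma)^4}.$$

**Corollary 1.3.** *Fix $C$ and let $n$ be sufficiently large. Every one-pass $K$-embedding with constant $C$, seed length $\ell$ and $S+\log m\le n^{1/15}$ satisfies*

$$2^\ell>\min\{K/2,\;n^{1/100}\}.$$

*Hence for $C\ge C_0$ and $\log n\le K\le n$, the least seed length of such an embedding is $\Theta(\log K)$.*

For $K=n$ this proves that the seed length of [CGK15] is optimal in their model, up to a constant factor. Their quadratic bound improves on Jowhari's expansion factor $O(\log n\log^* n)$ [Jow12] for distances up to about $K=\log n\log^*n$. For that $K$, the right seed length is $\Theta(\log\log n)$.

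The results have three limits. The table in Theorem 1.1 comes from a probabilistic argument, as does the table in [CGK15]. We do not know whether the $\log\log n$ term is needed for $K<\log n$. Theorem 1.2 says nothing about algorithms that revisit their input or output.

We now outline the two proofs. The walk handles an edit using the random bits assigned to the moment at which it reaches that edit. This moment depends on the entire preceding input, which is why the union bound is so large. We restart the clock of the walk at points determined by the content of the string. An edit rarely moves these points, and the block of input around the edit, although possibly very long, almost always has a description of $(K\log n)^{O(1)}$ bits. It then suffices to take the union bound over such blocks. The restart points must themselves be found with few random bits. For this we show that a block with no short description forces a restart *in every context*, so that a second small union bound applies.

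For the lower bound, cut the input into segments and fix the configurations of the machine at their boundaries. Many inputs remain, and on them the machine acts as a block code. By concentration of measure, rotating a typical remaining input by one segment gives a string close to another remaining input. If edits changed the output only slightly, we could recover each segment from the preceding ones, and so compress the input. A backward induction then combines the resulting bad edits for different seeds into one pair of strings.

**Decomposition of Bhattacharya and Koucký [BK23]:** The idea of cutting a string at hash-selected symbols of a locally consistent parse is due to [BK23]. They show that the resulting blocks have small grammars and are stable under edits. Their procedure draws hash functions over a polynomial-size alphabet at each of $\Theta(\log n)$ levels, so it uses more random bits than the embedding we want to improve. Our contributions are a one-pass decomposition with a short seed, and the use of its compressible blocks to derandomize the walk.

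### 1.2 Related Works

The walk underlies the edit distance sketches of [BZ16, JNW21, KPS21], the last of which uses a seed of $O(\log^2 n)$ bits. Kociumaka and Saha [KS20] gave a sublinear-time variant. We know of no earlier one-pass embedding with the quadratic guarantee and $o(\log n)$ random bits, and of no earlier lower bound on its seed length.

The least distortion of an embedding of edit distance into $\ell_1$ is $2^{O(\sqrt{\log n\log\log n})}$ [OR07], and a recent preprint [Ope26] gives a lower bound of the same form. So the polynomial bound of Theorem 1.2 cannot follow from non-embeddability into $\ell_1$. Our proof plays cyclic shifts against bit flips, as Khot and Naor [KN06] do, but uses crossing sequences [Hen65] in place of Fourier analysis.

We also use locally consistent parsing [SV94, MSU97, CM02], Karp–Rabin fingerprints [KR87], and the sampling argument of Newman [New91].

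### 1.3 Applications of the Main Results

Theorem 1.1 has so few seeds that one can try them all. This gives a reduction with no error probability.

**Corollary 1.4.** *For large $n$ and $1\le K\le n$, there are $(K\log n)^{O(1)}$ deterministic, non-uniform one-pass maps $f_r:\{0,1\}^n\to\{0,1\}^{3n}$ with space $O(\log^2n)$ such that $\min_r\Delta_H(f_r(x),f_r(y))$ is always at least $\Delta_e(x,y)/2$, and is at most $C_0\Delta_e(x,y)^2$ whenever $\Delta_e(x,y)\le K$.*

The case $s=1$ of Theorem 1.2 shows that a single map cannot do this.

**Corollary 1.5.** *Every deterministic injective one-pass map with space $n^{o(1)}$ and polynomial output length sends some pair at edit distance at most $2$ to Hamming distance at least $n^{1/3-o(1)}$.*

## 2 Preliminaries

Logarithms are binary. We write $u[i..j]$ for $u_i\cdots u_j$. The *lazy walk* on the integers has steps $-1,0,1$ with probabilities $1/4,1/2,1/4$. We use three standard facts.

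**Proposition 2.1.** *A lazy walk started at $d$ avoids $0$ for $t\ge1$ steps with probability at most $17|d|/\sqrt t$.*

This follows from the bound $12|d|/\sqrt t$ for the simple walk [LPW09, Theorem 2.17], because a lazy step is half the sum of two simple steps.

**Proposition 2.2.** *Consider at most $2^H$ functions from a finite probability space to $[0,1]$, where $H\ge1$, and let $0<\delta<1$. There is a list of $O(H/\delta^2)$ points, whose length is a power of two, on which the average of each function exceeds its expectation by at most $\delta$.*

This follows from Hoeffding's inequality and a union bound.

**Proposition 2.3.** *If $U,V\subseteq\{0,1\}^b$ are at Hamming distance at least $\rho$, then the product of their densities is at most $e^{-\rho^2/b}$.*

To see this, let $\mu$ be the mean distance of a random string from $U$. The bounded differences inequality [McD89] bounds the two densities by $e^{-2\mu^2/b}$ and $e^{-2\max(0,\rho-\mu)^2/b}$.

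## 3 The Embedding

In this section and the next, $N=2n$, and a *word* is a binary string of length at most $N$.

A *cutting rule* assigns to each word $u$ a set of positions, called *cuts*, such that whether $p$ is a cut depends only on $u[1..p]$. Splitting $u$ after each cut gives its *blocks*. If $|u|$ is a cut, we count an empty last block.

The embedding splits each block into *pieces* of length at most three. There are 15 such strings, including the empty one. We encode them by distinct 5-bit strings of even weight, so two different pieces have encodings at Hamming distance 2 or 4.

Let $W$ be a positive integer, to be fixed below. A *walk table* is a pair $\omega=(h,\theta)$, where $h$ consists of functions $h_1,\dots,h_N:\{0,1,\square\}^3\to\{0,1\}$ and $\theta\in\{0,\dots,W-1\}$. Positions beyond the end of a block hold the symbol $\square$.

**Algorithm 1** Embedding with restarts

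```
Input: x ∈ {0,1}^n, a cutting rule, a walk table (h, θ)
Split x into blocks, ignoring all cuts after the first ⌊n/(20W)⌋;
for each block u, from left to right do
    i = 0; t = 0;
    while i < |u| do
        t = t + 1;
        a = 2 + h_t(u[i+1..i+3]);
        emit the piece u[i+1..min(i+a, |u|)];
        i = i + a;
    end
    while t ≢ θ (mod W) do
        t = t + 1; emit the empty piece;
    end
end
Output: the encodings of the first ⌊3n/5⌋ pieces (with empty pieces
        added if there are fewer), padded with zeros to length 3n
```

The following theorem summarizes the properties of the embedding.

**Theorem 3.1.** *There is a constant $c$ such that the following holds for all large $n$, all $1\le K\le n$ and all $1/n\le\varepsilon\le1/6$. One can choose $W$, and assign a cutting rule and a walk table to each seed of length $O(\log(K/\varepsilon)+\log\log n)$, so that the function $f$ computed by Algorithm 1 satisfies:*

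1. *For all $x,y,r$, $\Delta_H(f(x,r),f(y,r))\ge\Delta_e(x,y)/2$.*
2. *If $\Delta_e(x,y)=k\le K$, then for every integer $t\ge1$,*
$$\Pr_r[\Delta_H(f(x,r),f(y,r))\ge4t]\le\frac{ck}{\sqrt t}+\varepsilon .$$

*Moreover, $f$ is computable with the resources stated in Theorem 1.1.*

Theorem 1.1 follows by taking $\varepsilon=1/6$ and $t=\lceil6c\rceil^2k^2$ for $k\ge1$.

The first property holds for any rule and any table. A block $u$ emits at most $(|u|+1)/2$ nonempty pieces and at most $W-1$ empty ones. So the last nonempty piece has index at most $n/2+n/20+1\le\lfloor3n/5\rfloor$, and $x$ is the concatenation of the pieces in the output. If the outputs for $x$ and $y$ differ in $d$ pieces, then $\Delta_e(x,y)\le3d$, while their Hamming distance is at least $2d$.

For the second property we need two lemmas. The first is proved in Section 4.

**Lemma 3.2.** *Let $N$ be large and $N^{-10}\le\eta\le1/2$. There are $H=(\eta^{-1}\log N)^{O(1)}$, a set $\mathcal B$ of at most $2^H$ words, and a list of at most $H$ cutting rules, whose length is a power of two, such that for a uniformly random rule from the list:*

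1. *Every word has at most $\eta N$ cuts in expectation.*
2. *For all words $u,v$ with $\Delta_e(u,v)=1$, with probability at least $1-\eta$ the blocks of $v$ are obtained from those of $u$ by replacing one block $u'\in\mathcal B$ with a word $v'$ satisfying $\Delta_e(u',v')\le1$.*

*Given a table of polynomial size, each rule can be applied in one pass with space $O(\log^2N)$ and $O(N)$ word operations.*

The second lemma is the coupling argument of [CGK15], adapted to our walk. Call the sequence of pieces emitted for a block its *frame*. Let $Y_\omega(u,v)$ be the number of positions in which the frames of $u$ and $v$ differ, and let it be $\infty$ if the frames have different lengths.

**Lemma 3.3.** *There is a constant $c$ such that for all words $u,v$ with $\Delta_e(u,v)\le1$, all $t>0$, and a uniformly random walk table $\omega$,*

$$\mathbb E\,\min\{1,Y_\omega(u,v)/t\}\le c/\sqrt t+c/\sqrt W .$$

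*Proof.* Extend $h$ by further independent random functions, and let both walks continue forever into the padding $\square\square\cdots$, emitting empty pieces. Let $Z$ be the number of rounds in which they emit different pieces.

Write $u=a\alpha z$ and $v=a\beta z$ with $|\alpha|,|\beta|\le1$. The walks agree until a round starts with $i\ge|a|-2$. Two rounds later, both pointers are at least $|a|+2$ and differ by at most $2$. From then on both walks read $z\square\square\cdots$, at positions that differ by an offset $d$. Initially $|d|\le3$.

If the two windows of three symbols are equal in some round, then the pieces are equal and $d$ does not change. This is always the case when $d=0$. If the windows differ, then $d$ changes by the difference of two fresh independent bits, which is a lazy step. Hence $Z-2$ is stochastically dominated by the time a lazy walk needs to reach $0$ from $3$. By Proposition 2.1 there is a constant $c$ with $\Pr[Z>\tau]\le c/(2\sqrt\tau)$ for all $\tau>0$. Therefore

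$$\mathbb E\min\{1,Z/t\}=\frac1t\int_0^t\Pr[Z>\tau]\,d\tau\le\frac c{\sqrt t}. \tag{1}$$

Let $T\le T'$ be the numbers of nonempty pieces in the two walks, so that $T'-T\le Z$. The frames have different lengths only if some integer in $[T,T')$ is congruent to $\theta$ modulo $W$. By (1), this has probability at most $\mathbb E\min\{1,Z/W\}\le c/\sqrt W$. Otherwise $Y_\omega(u,v)=Z$, and (1) applies again. □

*Proof of Theorem 3.1.* Put

$$\delta=\frac{\varepsilon}{5K},\qquad W=\lceil (c/\delta)^2\rceil,\qquad\eta=\frac{\delta}{40W}.$$

Since $\eta=\Omega(n^{-6})$, Lemma 3.2 gives a set $\mathcal B$ and a list of rules.

Apply Proposition 2.2 to the functions $\omega\mapsto\min\{1,Y_\omega(u',v')/t\}$, where $u'\in\mathcal B$, $v'$ is a word with $\Delta_e(u',v')\le1$, and $t\in[N]$. There are $2^H\cdot O(N^2)$ of them. By Lemma 3.3 we obtain a list of $O((H+\log N)/\delta^2)$ walk tables on which each function has average at most $c/\sqrt t+2\delta$.

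The seed selects a rule and, independently, a table from these two lists. Its length is $O(\log(K/\varepsilon)+\log\log n)$.

For a word $u$, let $F(u)$ be the concatenation of the frames of its blocks, with no cuts ignored, followed by infinitely many empty pieces. Let $d(u,v)$ be the number of positions in which $F(u)$ and $F(v)$ differ. We may assume $t\le N$, since the output has only $3n$ bits.

Suppose $\Delta_e(u,v)=1$. If the event in Lemma 3.2(2) occurs, then $d(u,v)\le Y_\omega(u',v')$. The blocks $u',v'$ depend on the rule but not on the table, so

$$\mathbb E\min\{1,d(u,v)/t\}\le\eta+c/\sqrt t+2\delta\le c/\sqrt t+3\delta .$$

The strings $x$ and $y$ are joined by $k$ single edits through strings of length at most $N$. For each seed, $\min\{1,d/t\}$ satisfies the triangle inequality. Hence

$$\Pr[d(x,y)\ge t]\le\mathbb E\min\{1,d(x,y)/t\}\le ck/\sqrt t+3\delta k .$$

By Lemma 3.2(1) and Markov's inequality, Algorithm 1 ignores a cut of $x$ with probability at most $40\eta W=\delta$, and likewise for $y$. If it ignores none, the Hamming distance of the outputs is at most $4d(x,y)$. As $3\delta k+2\delta\le\varepsilon$, the second property follows.

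Finally, a cut at $p$ is known as soon as $x_p$ is read. So besides the memory of the cutting rule, the algorithm needs only a buffer of three letters and a few counters. It stops emitting after $\lfloor3n/5\rfloor$ pieces, so its running time is linear. Both lists have polynomial size. □

## 4 Cutting with Few Random Bits

In this section we prove Lemma 3.2. We define a parser, state two claims about it, derive the lemma, and then prove the claims.

Let $\mathbb F$ be a prime field of size between $16N^5/\eta$ and $32N^5/\eta$, and let $\xi\in\mathbb F$. The *name* of a nonempty word $w$ is the pair $(|w|,\sum_iw_i\xi^{i-1})$. Names are ordered lexicographically, with field elements viewed as integers. We say that $\xi$ *separates* $w$ if distinct substrings of $w$ have distinct names. A random $\xi$ fails to do so with probability at most $N^4\cdot N/|\mathbb F|\le\eta/16$.

A *token* of $u$ is an occurrence of a substring, together with a *time*. The tokens of level $0$ are the letters, and the $p$-th letter has time $p$.

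Given the tokens of level $j$, call a token a *rise* or a *fall* if its name is larger or smaller, respectively, than that of its predecessor. A rise is a *turn* if the last rise or fall before it exists and is a fall. Break the sequence in front of every turn, and call the parts *groups*. Every group except the last is concatenated into a token of level $j+1$, whose time is that of the turn following the group.

**Observation 4.1.** *Let $L=\lfloor\log N\rfloor+1$. For every $\xi$ and every word $u$:*

1. *The tokens of each level tile a prefix of $u$. The time of a token is at least the position of its last letter. The tokens with time at most $p$ are exactly the tokens of $u[1..p]$.*
2. *Every group except the last of its level has at least two tokens. Hence only levels $0,\dots,L-1$ can be nonempty, and there are at most $2N$ tokens.*
3. *Within a group, the names first weakly increase and then weakly decrease.*

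The first item follows by induction on the level, since being a turn does not depend on later tokens. For the second, the last fall before a turn lies in the preceding group and is not its first token. For the third, the first rise after a fall is a turn.

The tokens can be produced online. For each level we store the last name, whether the last change was a fall, the name of the concatenation of the current group, and the power of $\xi$ given by its length. This *parser state* has $S_0=O(\log^2N)$ bits, and each token is processed in constant time. Tokens with time $p$ are produced when $u_p$ is read.

The first claim says that an edit affects few tokens.

**Claim 4.2.** *Let $u=a\alpha z$ and $v=a\beta z$ be words with $|\alpha|,|\beta|\le1$. For every $\xi$ and $j$, their sequences of level-$j$ tokens can be written as $P_jA_jQ_j$ and $P_jA'_jQ'_j$, where:*

- *$P_j$ is the sequence of level-$j$ tokens of $a$;*
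- *$A_j$ and $A'_j$ have at most $3j+1$ tokens each;*
- *$Q_j$ and $Q'_j$ spell the same sequence of words, and corresponding tokens have times $|a\alpha|+i$ and $|a\beta|+i$ for the same $i\ge1$.*

The second claim says that a substring that produces few names has a short description. Let $M$ be the least power of two that is at least $6L^2/\eta$, and put

$$G=\lceil M(S_0+\ln(16M/\eta))\rceil .$$

A *program* is a sequence of words, each of which is empty, a letter, the concatenation of two earlier words, or a power of an earlier word. A word is *simple* if it appears in a program of length at most $20G^2$, and *complex* otherwise. Since $G=N^{O(1)}$, each line of such a program is described by $O(\log N)$ bits. So there are $2^{O(G^2\log N)}$ simple words.

**Claim 4.3.** *Let $w=u[p+1..q]$ and suppose that $\xi$ separates $w$. If the tokens of $u$ with times in $(p,q]$ have at most $G$ distinct names, then $w$ is simple.*

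*Proof of Lemma 3.2.* Let $g$ map names to $[M]$, and let $\gamma\in[M]$. Call a token *marked* if $g$ sends its name to $\gamma$. The cuts of the rule $(\xi,g,\gamma)$ are the times of the marked tokens.

Say that $(\xi,g)$ *catches* $w$ if, for every $\gamma$ and every occurrence $u[p+1..q]$ of $w$ in any word $u$, the rule $(\xi,g,\gamma)$ has a cut in $(p,q]$.

Let $w$ be complex, and fix a $\xi$ that separates it. By Claim 4.3, every occurrence of $w$ produces more than $G$ distinct names. The set of these names is determined by the parser state at the start of the occurrence. So at most $2^{S_0}$ sets arise over all occurrences in all words. For a uniformly random $g$, the probability that the image of one of these sets misses some $\gamma$ is at most

$$2^{S_0}Me^{-G/M}\le\eta/16.$$

Thus a random pair $(\xi,g)$ fails to catch $w$ with probability at most $\eta/8$.

Let $\mathcal B$ consist of all words of the form $w\alpha w'\alpha'$, where $w,w'$ are simple and $|\alpha|,|\alpha'|\le1$. Then $\log|\mathcal B|=O(G^2\log N)$. By Proposition 2.2 there is a list of $O(G^2\log N/\eta^2)$ pairs $(\xi,g)$ such that every complex word in $\mathcal B$ is caught by all but an $\eta/4$ fraction of the list. Our rules are these pairs, each combined with all $M$ values of $\gamma$. The bounds on their number and on the resources follow, since there are only polynomially many names.

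For fixed $(\xi,g)$, each token is marked with probability exactly $1/M$. So the expected number of cuts is at most $2N/M\le\eta N$, which proves the first item.

For the second item, write $u=a\alpha z$ and $v=a\beta z$ as in Claim 4.2. The sequences $A_j$ and $A'_j$ contain at most $3L^2$ tokens in total. With probability at least $1-\eta/2$, none of them is marked. In that case $u$ and $v$ have the same cuts in $a$, the same cuts in $z$, and no others. Their blocks then differ only in

$$u'=a'\alpha z',\qquad v'=a'\beta z'.$$

Here $a'$ is the part of $a$ after its last cut, and $z'$ is the part of $z$ up to and including its first cut. If there is no such cut, we take all of $a$ or $z$.

It remains to show that $u'\in\mathcal B$ with probability at least $1-\eta/2$. If $a$ has no complex suffix, then $a'$ is simple. Otherwise let $w$ be its shortest complex suffix. This word is a letter followed by a simple word, so it lies in $\mathcal B$, and it does not depend on the rule. With probability at least $1-\eta/4$ it is caught. Then $a'$ is a proper suffix of $w$, and hence simple.

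The same argument applies to the shortest complex prefix of $z$. It shows that, with probability at least $1-\eta/4$, the word $z'$ is a simple word followed by at most one letter. When both events occur, $u'\in\mathcal B$. □

*Proof of Claim 4.2.* The case $j=0$ is immediate. Assume the claim for $j$. Tokens of level $j+1$ correspond to turns of level $j$, and the turns in $P_j$ give $P_{j+1}$.

Set aside the first token of $Q_j$, and the first token of $Q_j$ whose name differs from it, if these exist. Do the same in $Q'_j$. Any other rise or fall in $Q_j$ comes after both of these tokens. The last rise or fall before it therefore compares two tokens of $Q_j$. So it is a turn if and only if the corresponding token of $Q'_j$ is one. Call such turns *common*.

Every common turn except the first follows a group that begins at the previous common turn. These groups give $Q_{j+1}$ and $Q'_{j+1}$, with matching words and times. The remaining turns lie in $A_j$ (respectively $A'_j$), are among the two tokens set aside, or are the first common turn. There are at most $3j+4$ of them. □

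*Proof of Claim 4.3.* By Observation 4.1(1) we may assume $|u|=q$. Call a token *inner* if it lies within the given occurrence of $w$. Inner tokens have times in $(p,q]$. As $\xi$ separates $w$, inner tokens with equal names spell the same word, so they spell at most $G$ distinct words.

A *stretch* is a sequence of consecutive inner tokens from one group. By Observation 4.1(3), each name occupies at most two maximal runs in a stretch. So a stretch is a product of at most $2G$ powers of inner tokens, and a program can build it from them in $4G$ lines. Every inner token of positive level is a stretch of shorter inner tokens. Proceeding in order of length, we build all their words in at most $4G^2$ lines.

Now consider the inner tokens of level $j$ that are not contained in an inner token of level $j+1$. Each lies either in the last group of level $j$ or in the group that crosses the left end of $w$. They therefore form at most two stretches. Over all levels these stretches tile $w$. Building and concatenating them takes at most $2L(4G+1)\le10G^2$ further lines, since $L\le G$. □

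## 5 The Lower Bound

In this section we prove Theorem 1.2. Fix $f$ as in its statement.

For a string $p$ of length at most $n$, let $\mathrm{out}_r(p)$ be the output written under seed $r$ after reading $p$. The *configuration* $\mathrm{conf}(p)$ lists, for every seed $r$, the state of the machine and the length of $\mathrm{out}_r(p)$. There are at most $2^{s\sigma}$ configurations. After two prefixes with the same length and configuration, any continuation causes the same bits to be written at the same positions.

**Observation 5.1.** *Let $A$ be a set of more than $s/3$ seeds. A string $p$ is determined by its length, its configuration, and the strings $\mathrm{out}_r(p)$ for $r\in A$.*

Indeed, suppose two different strings agreed on these data. After padding with zeros to length $n$, they would have equal images under more than $s/3$ seeds.

Call a map $\pi:\{0,1\}^m\to\{0,1\}^m$ *coordinatewise* if each bit $\pi(z)_i$ depends only on $z_i$. Compositions of such maps are coordinatewise. The main lemma says that a small family of these maps cannot describe the effect of all edits.

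**Lemma 5.2.** *Let $b=B^3$ for an integer $B\geq1$, let $|p|+b\le n$, let $\kappa\ge\sigma$, and let $A$ be a set of more than $s/3$ seeds. For $u\in\{0,1\}^b$, let $O_r(u)\in\{0,1\}^m$ agree with $\mathrm{out}_r(pu)$ on the positions written while $u$ is read, and be zero elsewhere.*

*Suppose that for each $r\in A$ there is a family $\Pi_r$ of at most $2^\kappa$ coordinatewise maps such that, whenever $u,v\in\{0,1\}^b$ and $\Delta_e(u,v)\le2$, some member of $\Pi_r$ takes $O_r(u)$ to $O_r(v)$. Then*

$$B\le8s\kappa\sqrt{s\sigma}.$$

*Proof.* Split $u$ into $B$ segments $u^{(1)},\dots,u^{(B)}$ of length $B^2$. Its *profile* is the list of configurations $\mathrm{conf}(pu^{(1)}\cdots u^{(i)})$ for $i\in[B]$. There are at most $2^\Lambda$ profiles, where $\Lambda=Bs\sigma$. So some set $U$ of density at least $2^{-\Lambda}$ has a common profile.

Put $\rho=2\sqrt{b\Lambda}=2B^2\sqrt{s\sigma}$. By Proposition 2.3, the strings at distance more than $\rho$ from $U$ have density at most $2^\Lambda e^{-4\Lambda}\le2^{-\Lambda-1}$. The rotation

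$$\mathrm{rot}(u)=u^{(B)}u^{(1)}\cdots u^{(B-1)}$$

is a bijection. Hence for at least $2^{b-\Lambda-1}$ strings $u\in U$, there is a $u'\in U$ with $\Delta_H(u',\mathrm{rot}(u))\le\rho$.

Fix such $u$ and $u'$. We can go from $u'$ to $u$ by at most $\rho$ bit flips followed by $B^2$ rotations by one letter. Each step has edit distance at most $2$. After adding idle steps, we get

$$O_r(u)=\pi_r(O_r(u'))\qquad\text{for all }r\in A,$$

where $\pi_r$ is a composition of $\lfloor\rho\rfloor+B^2$ members of $\Pi_r$.

Encode $u$ by three items: the segment $u^{(B)}$, the set of positions where $u'$ and $\mathrm{rot}(u)$ differ, and the maps $\pi_r$ for $r\in A$. We show that this code determines $u$.

Suppose we have recovered $u^{(1)},\dots,u^{(i-1)}$, where $i\ge1$. Together with $u^{(B)}$, these are the first $i$ segments of $\mathrm{rot}(u)$. They give the first $i$ segments of $u'$. Simulating the machine, we obtain $O_r(u')$ on the positions written during those segments. Since $\pi_r$ is coordinatewise, we obtain $O_r(u)$ on the same positions.

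Because $u$ and $u'$ have the same profile, these are exactly the positions written during the first $i$ segments of $u$. We therefore know $\mathrm{out}_r(pu^{(1)}\cdots u^{(i)})$ for all $r\in A$, and the profile of $U$ gives the configuration. By Observation 5.1 we recover $u^{(i)}$.

There are at most $(b+1)^\rho\le2^{\sigma\rho}$ choices for the set of positions. Counting codes gives

$$B^3-Bs\sigma-1\le B^2+\sigma\rho+s\kappa(\rho+B^2).$$

Since $\sigma\le\kappa$, this implies $B^3\le8s\kappa\sqrt{s\sigma}\,B^2$. □

We next combine bad edits for different seeds. This needs care, because after the first edit the runs on the two strings may have written different amounts of output.

Fix an integer $D\ge1$, and put $B=50D(s\sigma)^3$ and $b=B^3$. For prefixes $p,q$ of equal length, call an output position *fresh for $r$* if it lies beyond both $\mathrm{out}_r(p)$ and $\mathrm{out}_r(q)$. A pair $(x,y)$ of continuations to length $n$ *defeats $r$ after $(p,q)$* if $f(px,r)$ and $f(qy,r)$ differ in more than $D$ fresh positions. This property depends on $p$ and $q$ only through their length and configurations.

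**Lemma 5.3.** *Let $j\ge0$ with $jb\le n$, let $p,q\in\{0,1\}^{n-jb}$, and let $A$ be a set of more than $2s/3+j-1$ seeds. Then there are $x,y\in\{0,1\}^{jb}$ with $\Delta_e(x,y)\le2j$ that defeat at least $j$ seeds of $A$ after $(p,q)$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial, so let $j\ge1$. Then $|A|>2s/3$. Exchanging $p$ and $q$ if necessary, we may assume that

$$A'=\{r\in A:|\mathrm{out}_r(p)|\ge|\mathrm{out}_r(q)|\}$$

has more than $s/3$ elements. For $r\in A'$, the fresh positions are those beyond $\mathrm{out}_r(p)$.

Let $r\in A'$, and let $u,v\in\{0,1\}^b$ satisfy $\Delta_e(u,v)\le2$. By induction, some pair $(x',y')$ at edit distance at most $2(j-1)$ defeats $j-1$ seeds of $A\setminus\{r\}$ after $(pu,qv)$. We choose this pair as a function of $r$, $\mathrm{conf}(pu)$ and $\mathrm{conf}(qv)$ only.

Positions that are fresh after $(pu,qv)$ are also fresh after $(p,q)$. So $(ux',vy')$ defeats the same $j-1$ seeds after $(p,q)$. If it also defeats $r$, we are done. Assume that this happens for no choice of $r,u,v$.

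Let $X$ and $Y$ be $f(pux',r)$ and $f(qvy',r)$, with all positions that are not fresh after $(p,q)$ set to zero. By assumption, $\Delta_H(X,Y)\le D$. Erasing the tail of $X$, that is, zeroing its positions beyond $\mathrm{out}_r(pu)$, gives the string $O_r(u)$ of Lemma 5.2. Zeroing the positions of $Y$ beyond $\mathrm{out}_r(qv)$ gives a string $O'_r(v)$ that does not depend on $u$. The locations and contents of both tails are determined by $r$, $\mathrm{conf}(pu)$ and $\mathrm{conf}(qv)$.

We can therefore turn $O_r(u)$ into $O'_r(v)$ by a coordinatewise map: restore the tail of $X$, change at most $D$ positions, and erase the tail of $Y$. The reverse procedure turns $O'_r(v)$ into $O_r(u)$. For fixed $r$, the number of maps that arise in each direction is at most

$$2^{2s\sigma}(m+1)^D\le2^{3sD\sigma}.$$

Applying this first to the pair $(u,v)$ and then to the pair $(v,v)$, we get

$$O_r(u)\longmapsto O'_r(v)\longmapsto O_r(v).$$

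So Lemma 5.2 applies to $A'$ with $\kappa=6sD\sigma$. It gives $B\le48D(s\sigma)^3$, a contradiction. □

*Proof of Theorem 1.2.* Let $D=\lfloor n^{1/3}/(50(s\sigma)^4)\rfloor$. If $D=0$, any two strings at edit distance $1$ will do. Otherwise $jb\le s\,(50D)^3(s\sigma)^9\le n$.

Apply Lemma 5.3 with $p=q=0^{n-jb}$ and $A=[s]$. This is allowed because $j<s/3+1$. The resulting strings $px$ and $qy$ are at edit distance at most $2j$, and under at least $j$ seeds their images differ in at least $D+1$ positions. □

*Proof of Corollary 1.3.* Suppose $s=2^\ell\le\min\{K/2,n^{1/100}\}$. A $K$-embedding satisfies the hypothesis of Theorem 1.2, and $\sigma\le2n^{1/15}$ for large $n$. Take $j=\lceil s/3\rceil$, which exceeds $s/3$ because $s$ is a power of two.

We obtain $x,y$ with $\Delta_e(x,y)\le2s\le K$ such that, with probability more than $1/3$, the Hamming distance of their images exceeds

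$$\frac{n^{1/15}}{800\,s^4}\ge4Cs^2\ge C\cdot\Delta_e(x,y)^2 .$$

The first inequality holds for large $n$, since $s^6\le n^{0.06}$. This contradicts the definition of a $K$-embedding. The last sentence of the corollary now follows from Theorem 1.1. □

## 6 Non-binary alphabets

Both theorems extend to an input and output alphabet $\Sigma$ with $2\le|\Sigma|\le n^{O(1)}$.

For Theorem 1.1, encode a piece by four symbols and their sum modulo $|\Sigma|$. Distinct pieces then differ in between two and five places. Also take $|\mathbb F|>|\Sigma|$. A letter still takes $O(\log n)$ bits to describe, so all counting bounds keep their form.

For Theorem 1.2, restrict the input to two letters and add $\lceil\log|\Sigma|\rceil$ to $\sigma$. This pays for naming the new symbol at each of the $D$ changed positions in Lemma 5.3.
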